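# When Does Supervision Help? Dominance and Collapse in Supervised Centrality Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** SuperCENT estimates the hub and authority centralities of a noisy network by fitting the network together with a regression on the centralities. It is known to improve on the unsupervised two-stage procedure when the network noise is asymptotically negligible. We ask whether the improvement survives substantial noise. We show that, at every noise level, this nonconvex estimator is asymptotically described by an optimization problem of fixed dimension. For rank-one networks, SuperCENT estimates the network at least as well as the two-stage procedure, for all noise levels, covariates and network effects, if and only if its tuning parameter is at least half the oracle value. With oracle or plug-in tuning, the same dominance holds for each centrality separately. Supervision can also make the estimated centralities collapse into collinearity and fit pure noise perfectly, and we find the threshold for this in closed form. For rank-two networks, no fixed multiple of the oracle value is safe: a nearly perfect response can make SuperCENT nearly orthogonal to the truth.

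*Keywords:* Hub centrality, Authority centrality, Spiked model, Phase transition, Gaussian comparison

## 1 Introduction

Many empirical studies regress an outcome on the centralities of the nodes of a network. For a directed network, the hub and authority centralities are the leading left and right singular vectors of the adjacency matrix (Kleinberg, 1999). The customary *two-stage* procedure computes these vectors from the observed network and then uses them as regressors.

Cai et al. (2021) pointed out that the outcome itself carries information about the centralities. Their estimator, SuperCENT, minimizes the regression error plus $\lambda$ times the error of a rank-one fit to the network. They derive an oracle value $\lambda_0$ and conclude that SuperCENT dominates the two-stage procedure, with the largest gains on noisy networks.

Their theory, however, requires the network noise-to-signal ratio $\kappa$ to vanish, so that both estimators are consistent. The noisy regime that motivates the method is studied only numerically. This leaves two questions.

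* **(Q1)** For which $\lambda$ is supervision harmless, whatever the noise level, the covariates and the network effect?
* **(Q2)** What does the estimator do when supervision is harmful?

An expansion around the truth cannot answer them, because the response is regressed on *both* singular vectors. Two almost identical vectors can span a plane that contains any given response. SuperCENT can therefore always make the regression error zero by bringing its two centralities together. We call this *collapse*. Every fit near the truth has to compete with the collapsed fits.

Our contributions are as follows. First, we reduce SuperCENT, for every fixed $\kappa$ and every fixed rank, to a deterministic problem of fixed dimension (Theorem 1).

Second, we answer (Q1) for rank-one networks (Theorem 2). For estimating the network, the safe range is exactly $\lambda\ge\lambda_0/2$. For the total error of the two centralities, $\lambda\ge\lambda_0/2$ is necessary and $\lambda\ge5\lambda_0/9$ is sufficient. For each centrality separately, $\lambda\ge\lambda_0/(1+\kappa)$ is sufficient.

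Third, we answer (Q2) when there is no network effect (Theorem 3). At an explicit value of $\lambda$, the estimated effect jumps from zero to infinity. Just beyond this value, the algorithm of Cai et al. (2021) misses the global minimizer (Proposition 1), a possibility that they left open.

Lastly, we show that dominance fails at rank two for every fixed $\lambda/\lambda_0$, including the oracle choice (Theorem 4).

This work touches several strands of literature. Le and Li (2020) and Y. Cai (2022) study regression on unsupervised network eigenvectors. Exact limits at nonvanishing noise are known for the singular value decomposition (SVD) (Benaych-Georges and Nadakuditi, 2012; Shabalin and Nobel, 2013), for its weighted and stacked versions (Hong et al., 2023; Baharav et al., 2025), and for partial least squares (Mergny and Zdeborová, 2025). The stacked SVD is the closest relative: with one centrality and no covariates, SuperCENT would be a weighted SVD of the network with the response appended. With two centralities it is no longer an SVD, and those results do not apply.

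Related objectives appear in supervised principal component analysis (Ritchie et al., 2020). Palmer and Dunson (2025) describe an abrupt switch between factors as the weight on a response grows. Divergence through near collinearity is familiar from total least squares (Golub and Van Loan, 1980) and tensor approximation (de Silva and Lim, 2008).

Our upper bound on the objective is a standard Gaussian comparison (Gordon, 1985). Such bounds are usually shown to be tight through convexity (Thrampoulidis et al., 2015), which is unavailable here. We attain the bound by combining the Fock-space model of Voiculescu (1991) with Gaussian conditioning as in Bolthausen (2014). The resulting formula is related to that of Lehner (1999) for norms of free operators.

The article is organized as follows. Sections 2 and 3 recall the model and the estimators. Section 4 states the results and Section 5 concludes. All proofs are in the Supplement.

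## 2 The framework

We observe $\{A,X,y\}$ from the model of Cai et al. (2021),

$$
A=A_0+E,\qquad A_0=\sum_{l=1}^r d_lu_lv_l^\top,\qquad y=X\beta_x+u\beta_u+v\beta_v+\epsilon. \tag{1}
$$

Here $A$ is $n\times n$ and $d=d_1>d_2\ge\dots\ge d_r>0$. Each of the families $(u_l)$ and $(v_l)$ consists of orthogonal vectors of length $\sqrt n$. The centralities are $u=u_1$ and $v=v_1$. The entries of $E$ and $\epsilon$ have variances $\sigma_a^2$ and $\sigma_y^2$.

We compare estimators through the losses

$$
\ell_u=1-\frac{(\hat u^\top u)^2}{n^2},\qquad \ell_v=1-\frac{(\hat v^\top v)^2}{n^2},\qquad \ell_A=\frac{\|\hat d\hat u\hat v^\top-A_0\|_F^2}{\|A_0\|_F^2}.
$$

Throughout, $P$ with a subscript denotes an orthogonal projection, and $x_+=\max(x,0)$.

## 3 Methodology

### 3.1 The two-stage procedure

The two-stage estimate of $(d,u,v)$ is the best rank-one approximation of $A$, with vectors of length $\sqrt n$. Its losses carry the superscript $ts$.

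### 3.2 SuperCENT

SuperCENT minimizes

$$
\frac1n\|y-X\beta_x-u\beta_u-v\beta_v\|^2+\frac{\lambda}{n^2}\|A-duv^\top\|_F^2 \tag{2}
$$

over the coefficients, $d\ge0$ and $\|u\|=\|v\|=\sqrt n$. We do not assume that the infimum is attained. Any estimator within $o_P(\sigma_y^2)$ of it is allowed, and RSS denotes its regression residual sum of squares.

Algorithm 1 of Cai et al. (2021) starts from the two-stage estimate. Each round minimizes (2) over unconstrained $u$, then over unconstrained $v$, rescales both vectors, and minimizes over the remaining parameters.

## 4 Theoretical properties

We begin with notation and assumptions. Put

$$
\theta_l=\frac{\sqrt n\,d_l}{\sigma_a},\qquad \theta=\theta_1,\qquad \kappa=\theta^{-2},\qquad \lambda_0=\frac{n\sigma_y^2}{\sigma_a^2},\qquad \tau^2=\frac{\lambda_0}{\lambda}.
$$

Thus $\tau^2$ is the weight on the response relative to the oracle weight. For $r=1$, $\kappa$ is the ratio used by Cai et al. (2021). For $r>1$, their ratio has $d-d_2$ in place of $d$.

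**Assumption 1.** The entries of $E$ and $\epsilon$ are independent centered normal variables.

**Assumption 2.** The rank $r$ is fixed, and $X$ is deterministic with a fixed number of linearly independent columns. With $Z=(u_1,\dots,u_r,v_1,\dots,v_r)$, the matrices $Z^\top Z/n$ and $Z^\top P_XZ/n$ converge.

**Assumption 3.** The quantities $\theta_l$, $\tau>0$, $\beta_u/\sigma_y$ and $\beta_v/\sigma_y$ are fixed as $n\to\infty$.

Let $C=\lim (u,v)^\top(I-P_X)(u,v)/n$, and let $c\in[0,1]$ be its smaller eigenvalue. We allow $c=0$. Put $S_0=(\theta-1/\theta)_+$.

The limits of the singular values and vectors of $A$ (Benaych-Georges and Nadakuditi, 2012; Shabalin and Nobel, 2013) give the benchmark. In probability,

$$
\ell_u^{ts},\ \ell_v^{ts}\to\min(\kappa,1),\qquad\text{and for } r=1,\quad \ell_A^{ts}\to1+\kappa\{4\min(\kappa,1)-S_0^2\}. \tag{3}
$$

### 4.1 The limit of SuperCENT

Choose a Euclidean space $\mathcal H_0$, a subspace $\mathcal X$ of dimension $\operatorname{rank}X$, and unit vectors $\bar u_l,\bar v_l\in\mathcal H_0$ that realize the two limits in Assumption 2. Adjoin three new orthonormal vectors $e,g,h$ to obtain a space $\mathcal H$. The vector $e$ represents the regression noise, and $g,h$ represent the network noise. Set

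$$
B=\sum_l\theta_l\bar u_l\bar v_l^\top,\qquad \bar y=b_u\bar u_1+b_v\bar v_1+\tau e,\qquad (b_u,b_v)=\tau(\beta_u,\beta_v)/\sigma_y .
$$

A *triple* $z=(p,q,L)$ consists of a subspace $L\supset\mathcal X$ of dimension $\dim\mathcal X+2$ and unit vectors $p,q\in L$. Recording $L$ separately makes the set of triples compact and includes the collapsed fits. Define

$$
D(z)=p^\top Bq+g^\top p+h^\top q,\qquad R(z)=\|\bar y-P_L\bar y\|^2,\qquad \Phi=D_+^2-R. \tag{4}
$$

**Theorem 1.** *Under Assumptions 1–3, there are random maximizers $z_n=(p_n,q_n,L_n)$ of $\Phi$ and random linear isometries $\mathcal H\to\mathbb R^n$ with the following properties. The isometries map $\mathcal X$ onto the column space of $X$, and they map*

$$
\bar u_l,\ \bar v_l,\ e,\ p_n,\ q_n\quad\text{to within }o_P(1)\text{ of}\quad \frac{u_l}{\sqrt n},\ \frac{v_l}{\sqrt n},\ \frac{\epsilon}{\sigma_y\sqrt n},\ \frac{\hat u}{\sqrt n},\ \frac{\hat v}{\sqrt n}.
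$$

*Moreover, $\sqrt n\,\hat d/\sigma_a=D(z_n)+o_P(1)$ and $\mathrm{RSS}/(\lambda\sigma_a^2)=R(z_n)+o_P(1)$.*

### 4.2 Dominance for rank-one networks

We call SuperCENT *no worse* in a loss $\ell$ if $\ell\le\ell^{ts}+o_P(1)$. It is *strictly better* if, for some $\eta>0$, $\ell\le\ell^{ts}-\eta$ with probability tending to one. *Strictly worse* is defined in the same way.

**Theorem 2.** *Let $r=1$ and let Assumptions 1–3 hold.*

*(a) If $\tau^2\le2$, SuperCENT is no worse in $\ell_A$.*

*(b) If $\tau^2\le\max(9/5,\,2-\kappa/2)$, it is no worse in $\ell_u+\ell_v$.*

*(c) If $\tau^2\le1+\kappa$, it is no worse in each of $\ell_u$ and $\ell_v$.*

*In (a)–(c), it is strictly better whenever $\kappa<1$ and $C(b_u,b_v)^\top\ne0$.*

*(d) If $\tau^2>2$, then for every $\kappa<1$ there is a model with $c>0$ and $\beta_u\beta_v\neq0$ in which SuperCENT is strictly worse in both $\ell_u$ and $\ell_v$. For all sufficiently small $\kappa$, the model can be chosen so that it is also strictly worse in $\ell_A$.*

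**Remark 1 (The constant one half).** The small-noise expansion in Proposition 1 of Cai et al. (2021) gives a gain proportional to $\sigma_y^2(2/\tau^2-1)+\kappa(\beta_u^2+\beta_v^2)$, so the constant is already visible there. Theorem 2(a) shows that it remains valid for the global minimizer when neither estimator is consistent and the regressors may be collinear.

**Remark 2 (Plug-in tuning).** Let $\hat\lambda_0=n\hat\sigma_y^2/\hat\sigma_a^2$, where the variance estimates are the mean squared residuals of the two stages. Then $\hat\sigma_a/\sigma_a\to1$ in probability. Since $\epsilon$ is independent of $A$,

$$
1-o_P(1)\le\hat\sigma_y^2/\sigma_y^2\le1+(|\beta_u|+|\beta_v|)^2/\sigma_y^2+o_P(1).
$$

Hence $\lambda_0/\hat\lambda_0$ is within $o_P(1)$ of a compact subset of $(0,1]$. The approximations in the proof of Theorem 1 hold simultaneously for all $\tau$ in a compact subset of $(0,\infty)$. Parts (a)–(c), with their strict versions, therefore hold for the data-driven choice $\lambda=\hat\lambda_0$.

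### 4.3 Collapse in the absence of a network effect

Define

$$
S_c=\left(\frac{\theta(2-c)}2-\frac1{\theta(2-c)}\right)_+,\qquad \Lambda=2+S_0^2-S_c^2 .
$$

**Theorem 3.** *Let $r=1$ and $\beta_u=\beta_v=0$, and let Assumptions 1–3 hold. The following limits hold in probability.*

*(a) If $\tau^2<\Lambda$, the three losses have the limits (3), and*

$$
\frac{|\hat\beta_u|+|\hat\beta_v|}{\sigma_y}\to0,\qquad \frac{\mathrm{RSS}}{n\sigma_y^2}\to1.
$$

*(b) If $\tau^2>\Lambda$ and $C_{11}=C_{22}$, then $\ell_u,\ell_v\to1-S_c/\theta$, and*

$$
\frac{|\hat\beta_u|+|\hat\beta_v|}{\sigma_y}\to\infty,\qquad \frac{\mathrm{RSS}}{n\sigma_y^2}\to0.
$$

The condition $C_{11}=C_{22}$ says that the covariates explain equal shares of the two centralities. It holds if they are asymptotically orthogonal to both, in which case $c=1-|\lim u^\top v/n|$.

**Remark 3 (Size of the threshold).** For $\kappa\le1$, the smallest value of $\Lambda$ is $1+3\kappa/4$, attained at $c=0$. For $\kappa\ge1$ we have $\Lambda\ge7/4$. Oracle tuning thus always falls under (a), but the margin can be small. At $\kappa=0.36$, the value estimated in the trade study of Cai et al. (2021), $\Lambda$ lies between $1.27$ and $3.09$. Our asymptotics do not decide what happened with their 24 nodes. They do show that an almost perfect SuperCENT fit is not in itself evidence of a network effect.

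**Proposition 1.** *In the setting of Theorem 3, let $\kappa<1$ and $\Lambda'=1+\kappa+c(1/\kappa-\kappa)$. Then $\Lambda'>\Lambda$. If $\tau^2<\Lambda'$, the iterates of Algorithm 1 of Cai et al. (2021) satisfy $\sup_t(|\beta_u^{(t)}|+|\beta_v^{(t)}|)=o_P(\sigma_y)$.*

When $C_{11}=C_{22}$ and $\Lambda<\tau^2<\Lambda'$, the algorithm therefore estimates the effect correctly while the global minimizer diverges.

### 4.4 Failure of dominance at rank two

**Theorem 4.** *Let Assumptions 1–3 hold with $r=2$, $\kappa<1$ and any $\tau>0$. Suppose that $u_2=v_2$, that $u,v,u_2$ are orthogonal to each other and to $X$, and that*

$$
1-\kappa^2/4\le d_2^2/d^2<1.
$$

*For every $\eta>0$ there is a constant $K$ such that, if $|\beta_u|\ge K(\sigma_y+|\beta_v|)$, then $\min(\ell_u,\ell_v)\ge1-\eta$ with probability tending to one.*

**Remark 4 (A strong response is the cause).** Here the two-stage losses tend to $\kappa$, which can be arbitrarily small. The response alone, adjusted for $X$, also gives the direction of $u$ almost exactly. It is their combination that fails. A strong response prevents a fit near the truth from absorbing noise through its hub vector. A collapsed fit near $u_2$ has no such restriction and attains a smaller objective.

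## 5 Conclusion and discussion

For rank-one networks, the advantage of SuperCENT is not confined to small noise. Among the ranges above, $\lambda\ge\lambda_0$ is a natural choice, since it protects each centrality and rules out collapse on a pure-noise response. At higher rank, dominance needs a further condition on the network.

Several questions remain. For $\ell_u+\ell_v$ at a fixed $\kappa<1$, we have located the largest safe $\tau^2$ only within $[\max(9/5,\,2-\kappa/2,\,1+\kappa),\,2]$. Theorems 1–4 concern the global minimizer under Gaussian noise, and we have analyzed the algorithm only without a network effect. We have not studied cross-validated tuning or confidence intervals.

## References

Baharav, T. Z., Nicol, P. B., Irizarry, R. A., and Ma, R. (2025). Stacked SVD or SVD stacked? A random matrix theory perspective on data integration. *arXiv:2507.22170*.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis*, 111:120–135.

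Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325:333–366.

Cai, J., Yang, D., Chen, R., Zhu, W., Shen, H., and Zhao, L. (2021). Network regression and supervised centrality estimation. *arXiv:2111.12921*.

Cai, Y. (2022). Linear regression with centrality measures. *arXiv:2210.10024*.

de Silva, V. and Lim, L.-H. (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM Journal on Matrix Analysis and Applications*, 30:1084–1127.

Golub, G. H. and Van Loan, C. F. (1980). An analysis of the total least squares problem. *SIAM Journal on Numerical Analysis*, 17:883–893.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50:265–289.

Hong, D., Yang, F., Fessler, J. A., and Balzano, L. (2023). Optimally weighted PCA for high-dimensional heteroscedastic data. *SIAM Journal on Mathematics of Data Science*, 5:222–250.

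Kleinberg, J. M. (1999). Authoritative sources in a hyperlinked environment. *Journal of the ACM*, 46:604–632.

Le, C. M. and Li, T. (2020). Linear regression and its inference on noisy network-linked data. *arXiv:2007.00803*.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *American Journal of Mathematics*, 121:453–486.

Mergny, P. and Zdeborová, L. (2025). Spectral thresholds in correlated spiked models and fundamental limits of partial least squares. *arXiv:2510.17561*.

Palmer, G. and Dunson, D. B. (2025). Targeted empirical Bayes for more supervised joint factor analysis. *arXiv:2505.11351*.

Ritchie, A., Balzano, L., Kessler, D., Sripada, C. S., and Scott, C. (2020). Supervised PCA: A multiobjective approach. *arXiv:2011.05309*.

Shabalin, A. A. and Nobel, A. B. (2013). Reconstruction of a low-rank matrix in the presence of Gaussian noise. *Journal of Multivariate Analysis*, 118:67–76.

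Thrampoulidis, C., Oymak, S., and Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. In *Conference on Learning Theory*, pages 1683–1709.

Voiculescu, D. (1991). Limit laws for random matrices and free products. *Inventiones Mathematicae*, 104:201–220.

---

# Supplement

Sections S1–S4 prove the results of Section 4. Three lemmas are stated where they are needed and proved in Section S5.

Write $V=\max\Phi$ and $M=I-P_{\mathcal X}$. Taking $p=q=(g+h)/\sqrt2$ and $L\ni\bar y$ shows that $V\ge2$. From Section S2 on, $u,v,u_2,y$ denote the limiting vectors, without bars.

## S1 Proof of Theorem 1

By Assumption 2 and the law of large numbers, we can embed $\mathcal H$ in $\mathbb R^n$, independently of $E$, so that the assertions about $\mathcal X,\bar u_l,\bar v_l,e$ hold. Then

$$
\bar A:=\frac{A}{\sigma_a\sqrt n}=B+W+o_P(1),\qquad \frac{y-X\beta_x}{\sigma_a\sqrt\lambda}=\bar y+o_P(1).
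$$

Here $W$ has independent $N(0,1/n)$ entries, and the first error is in operator norm.

Let $F=\mathcal H_0\oplus\operatorname{span}(e)$. Let $\mathcal O_n$ and $\mathcal O$ be the groups of orthogonal maps of $\mathbb R^n$ and $\mathcal H$ that fix $F$ pointwise.

**Lemma S1.** *Uniformly over unit vectors $p,q\in\mathcal H$,*

$$
\max_{O\in\mathcal O_n}(Op)^\top W(Oq)=\max_{O\in\mathcal O}\,(g^\top Op+h^\top Oq)+o_P(1).
$$

For a triple in $\mathbb R^n$, put

$$
\Phi_n(p,q,L)=(p^\top\bar Aq)_+^2-\|y-P_Ly\|^2/(\lambda\sigma_a^2).
$$

Take any candidate in (2). Let $p,q$ be its normalized centralities, let $t$ be its value of $\sqrt n\,d/\sigma_a$, and complete $(p,q)$ to a triple. Its objective, multiplied by $n/(\lambda\sigma_a^2)$, is

$$
\|\bar A\|_F^2+t^2-2t\,p^\top\bar Aq+\frac{\mathrm{RSS}}{\lambda\sigma_a^2}\ \ge\ \|\bar A\|_F^2-\Phi_n(p,q,L). \tag{S1}
$$

Equality can be attained when $X,p,q$ span $L$, and such triples are dense. Hence the triple $\hat z$ of SuperCENT maximizes $\Phi_n$ up to $o_P(1)$, and its slack in (S1) is $o_P(1)$.

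The projection of $L$ on $F^\perp$ has dimension at most two. So every triple in $\mathbb R^n$ equals $Oz$ for some $O\in\mathcal O_n$ and some triple $z$ in $\mathcal H$. Both $p^\top Bq$ and $R$ are invariant under $O$. Lemma S1 therefore gives, uniformly in $z$,

$$
\max_{O\in\mathcal O_n}\Phi_n(Oz)=\Psi(z)+o_P(1),\qquad \Psi(z):=\max_{O\in\mathcal O}\Phi(Oz). \tag{S2}
$$

In particular, $\Phi_n(\hat z)=V+o_P(1)$.

Write $\hat z=Oz'$, choosing the representative $z'$ so that $\Phi(z')=\Psi(z')$. Then $\Phi(z')\ge V-o_P(1)$. By compactness, $z'$ is within $o_P(1)$ of a maximizer $z_n$. The required isometry is the restriction of $O$ to $\mathcal H$. The assertions about RSS and $\hat d$ follow from the vanishing slack in (S1) and from $\Phi_n(\hat z)=V+o_P(1)$. ∎

## S2 Proof of Theorem 2(a)–(c)

By Theorem 1 and compactness, it suffices to prove the corresponding inequalities at every maximizer of $\Phi$. Fix one, and write

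$$
S=p^\top Bq,\qquad G_1=g^\top p,\qquad G_2=h^\top q,\qquad \alpha_i=S+G_i,
$$

$$
a_1=Bq+g,\qquad a_2=B^\top p+h,\qquad s_i=\|a_i\|^2-1.
$$

**Lemma S2.** *For any $r$, a maximizer satisfies $S\ge0$, $D\ge\sqrt2$, $\alpha_i\ge\sqrt2-1$, $P_La_1=\alpha_1p$ and $P_La_2=\alpha_2q$. There are $T>0$ and $\xi_0,\xi_1,\xi_2\ge0$ with $\xi_0+\xi_1+\xi_2=1$ such that, for $i=1,2$ and $\nu_i=T\alpha_i/D$,*

$$
R=\xi_0T,\qquad \alpha_iG_i=1-\xi_i,\qquad s_i=\alpha_iS+(\nu_i-1)\xi_i. \tag{S3}
$$

*If $\xi_0=1$, then $a_1,a_2\in L$ and $My\perp L$.*

**Lemma S3.** *If $r=1$ and $\theta>1$, then $V\ge S_0^2+2+\min(1-\kappa,\,2-\tau^2)$.*

Now let $r=1$. Then $s_1=\theta^2(v^\top q)^2$ and $s_2=\theta^2(u^\top p)^2$, so $s_1s_2=\theta^2S^2$. The limiting losses are

$$
\ell_u=1-\kappa s_2,\qquad \ell_v=1-\kappa s_1,\qquad \ell_A=1+\kappa\{(G_1+G_2)^2-S^2\}.
$$

For any unit $p,q$, put $\mu=\{(u^\top p)^2+(v^\top q)^2\}/2$. Then $D\le\theta\mu+2\sqrt{1-\mu}$. Hence $\max D=(S_0^2+4)^{1/2}$, attained exactly at the *two-stage pairs*

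$$
\big(mu+\sqrt{1-m^2}\,g,\ \ mv+\sqrt{1-m^2}\,h\big),\qquad m^2=(1-\kappa)_+. \tag{S4}
$$

If $\kappa\ge1$, the claims follow from $s_i\ge0$ and $|G_i|\le1$. Assume from now on that $\theta>1$.

**(1) Identities.** Define $\gamma\ge1$ by $S=\gamma-1/\gamma$, so that $S\ge S_0$ if and only if $\gamma\ge\theta$. Put

$$
\Gamma=\gamma+1/\gamma,\quad \delta_i=\gamma-\alpha_i,\quad \delta=\delta_1+\delta_2,\quad \Delta=\alpha_1-\alpha_2,\quad U=2-T.
$$

By (S3), $G_i\ge0$ and $\xi_i=\gamma(\gamma-S)-\alpha_i(\alpha_i-S)=\delta_i(\gamma+G_i)$. Equivalently, $\xi_1=\delta_1(D+\delta_2)$ and $\xi_2=\delta_2(D+\delta_1)$. It follows that

$$
\delta_i\ge0,\qquad \delta\le\frac1\gamma,\qquad D=\Gamma-\delta\ge\gamma,\qquad \xi_2-\xi_1=D\Delta,\qquad \delta_1\delta_2\le\frac{\xi_1\xi_2}{D\Gamma}. \tag{S5}
$$

The last inequality is strict if $\delta_1\delta_2>0$. Since $2\alpha_1-D=S+\Delta$ and $2\alpha_2-D=S-\Delta$, (S3) gives

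$$
\begin{aligned}
D(s_1-\gamma S)&=S\delta_1\delta_2+\xi_1(\Delta-U\alpha_1),\\
D(s_2-\gamma S)&=S\delta_1\delta_2-\xi_2(\Delta+U\alpha_2).
\end{aligned} \tag{S6}
$$

Adding these, dropping the term $-D\Delta^2$, and using $s_1+s_2\ge2\theta S$, we obtain

$$
2DS(\theta-\gamma)\le D(s_1+s_2-2\gamma S)\le2S\delta_1\delta_2-U(\alpha_1\xi_1+\alpha_2\xi_2). \tag{S7}
$$

Finally, $D^2=S^2+2(\alpha_1G_1+\alpha_2G_2)-\Delta^2$, so

$$
V=S^2+2+\xi_0U-\Delta^2. \tag{S8}
$$

Identity (S8) holds for every $\theta$. For $\theta>1$, Lemma S3 turns it into

$$
\xi_0U-\Delta^2\ge S_0^2-S^2+\min(1-\kappa,\,2-\tau^2). \tag{S9}
$$

The rest of the proof plays these bounds against each other. If $S$ is too small, global optimality forces $U$ up through (S9), while stationarity forces it down through (S7).

**(2) The case $\xi_0=1$.** Here $\alpha_i=\gamma$, $s_i=\gamma S$, $D=\Gamma$ and $R=\|My\|^2$. If $S=0$, then $D=2$, and a pair (S4) gives a larger value of $\Phi$. So $S>0$, and $s_1s_2=\theta^2S^2$ gives $\gamma=\theta$. All three losses then equal the limits (3).

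Moreover, $My\perp a_1,a_2$ gives $My\perp u,v$, which means $C(b_u,b_v)^\top=0$. It remains to prove strict inequalities when $\xi_0<1$, that is, when $\delta>0$.

**(3) The network loss.** Let $\psi(x)=4/x^2-(x-1/x)^2$. Since $G_1+G_2=2/\gamma-\delta$,

$$
\theta^2(\ell_A^{ts}-\ell_A)=\psi(\theta)-\psi(\gamma)+\delta(4/\gamma-\delta)\ge\psi(\theta)-\psi(\gamma)+3\delta/\gamma.
$$

As $\psi$ is decreasing, this is positive if $\gamma\ge\theta$.

If $\gamma<\theta$ and $\tau^2\le2$, then (S9) gives $U>0$. By (S7), $S>0$ and

$$
\theta-\gamma\le\frac{\delta_1\delta_2}D\le\frac{\delta}{4\gamma^2}\le\frac14.
$$

Thus $\theta+\gamma\le9\gamma/4$, and

$$
\psi(\gamma)-\psi(\theta)=(\theta^2-\gamma^2)\Big(1+\frac3{\theta^2\gamma^2}\Big)\le\frac{9\delta}{4\gamma}<\frac{3\delta}\gamma.
$$

This proves (a).

**(4) The total centrality loss.** Under the hypothesis of either (b) or (c),

$$
2-\tau^2\ge\mu_0:=\min(1/5,\ \kappa/2,\ 1-\kappa)>0.
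$$

We claim that $\gamma>\theta$. Otherwise (S9) gives $U\ge\mu_0$. Then (S7) forces $S\delta_1\delta_2>0$, and with (S5) it gives

$$
U<\frac{2S\xi_1\xi_2}{D\Gamma(\alpha_1\xi_1+\alpha_2\xi_2)}.
$$

We bound the right side in two ways.

First, $\alpha_i\ge S$ and $\xi_1+\xi_2\ge4\xi_1\xi_2$, so $U<1/(2D\Gamma)$. We have $\Gamma\ge\max(2,D)$ and, by Lemma S3, $D^2\ge V\ge\max(2,\theta^2)$. Hence $U<\min(1/5,\kappa/2)$.

Second, $\alpha_1^2\ge\alpha_1G_1\ge\xi_2$, so $\alpha_1\ge\xi_2$, and likewise $\alpha_2\ge\xi_1$. Hence $U<S/(D\Gamma)\le S/\gamma=1-\gamma^{-2}\le1-\kappa$.

Together these contradict $U\ge\mu_0$. So $S>S_0$, and $\ell_u+\ell_v\le2-2S/\theta<2\kappa$. This proves (b).

**(5) Each centrality.** Let $\tau^2\le1+\kappa$. By symmetry, it suffices to rule out $s_2\le\theta^2-1$. Suppose that this inequality holds. Step (4) gives $S>0$ and $s_2<\gamma^2-1=\gamma S$. By (S9) and $s_1s_2=\theta^2S^2$,

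$$
0<s_2\le S^2+\xi_0U-\Delta^2,\qquad s_1\ge S^2+S^2/s_2. \tag{S10}
$$

*Case $U\le0$.* Then $|\Delta|<S$, $s_2\le S^2$ and $s_1\ge S^2+1$. By (S3),

$$
s_1-S^2=1-G_1^2+(\nu_1-2)\xi_1,\qquad s_2-S^2=SG_2+(\nu_2-1)\xi_2.
$$

Since $\xi_1=0$ would imply $G_1>0$, the first identity forces $\xi_1>0$ and $\nu_1\ge2$. Then $\xi_2<1$, so $G_2>0$, and the second forces $\nu_2<1$. Hence $\alpha_1>2\alpha_2$ and $\Delta>\alpha_2\ge S$, a contradiction.

*Case $U>0$.* Put $\omega=S/\gamma=1-\gamma^{-2}=\gamma S-S^2$. By (S10),

$$
s_1-\gamma S\ge\frac{S(\gamma S-s_2)}{\gamma s_2}>(1-\omega)(\gamma S-s_2)>0. \tag{S11}
$$

So $\xi_1,\xi_2>0$ by (S6). The ratio

$$
\frac{s_i-\gamma S}{\xi_i}=\frac{T\alpha_i}D-1-\frac S{\gamma+\alpha_i-S}
$$

increases with $\alpha_i$. Thus $\Delta>0$ and $\xi_2>\xi_1$.

By (S5), $S\delta_1\delta_2\le\omega\xi_1\xi_2/D$. Combining this with (S6) and (S11),

$$
\frac{\omega\xi_2}D+\Delta-U\alpha_1\ge\frac{D(s_1-\gamma S)}{\xi_1}>(1-\omega)\frac{D(\gamma S-s_2)}{\xi_2}\ge(1-\omega)\Delta-\frac{\omega\xi_1}D.
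$$

Since $D\Delta=\xi_2-\xi_1$ and $2\alpha_1\ge D$, we get

$$
U\alpha_2\le U\alpha_1\le\frac{2\omega\xi_2}D,\qquad U\le\frac{4\omega\xi_2}{D^2}. \tag{S12}
$$

Next, (S10) and (S6) give $D(\omega-\xi_0U+\Delta^2)\le\xi_2(\Delta+U\alpha_2)$. Multiplying by $D$ and using (S12),

$$
D^2\omega\le4\omega\xi_0\xi_2+2\omega\xi_2^2+\xi_1(\xi_2-\xi_1)\le2\omega(1-\xi_1)^2+\xi_1(1-2\xi_1).
$$

As $D^2\ge2$, this yields $\omega\le(1-2\xi_1)/(4-2\xi_1)<1/4$. Consequently $S^2=\omega^2/(1-\omega)<1/12$, so $S<0.3$ and $\Gamma<2.03$.

Put $x=s_2/S$. By (S10), (S12) and $(\xi_0+\xi_1)\xi_2\le1/4$,

$$
0<x\le S+2\xi_0\xi_2<0.8-2\xi_1\xi_2.
$$

Therefore $x+1/x\ge2+(1-x)^2>2.04+0.8\,\xi_1\xi_2$. On the other hand, (S10), (S7) and (S5) give

$$
x+\frac1x\le\frac{s_1+s_2}S-S\le\Gamma+\frac{2\delta_1\delta_2}D<2.03+0.5\,\xi_1\xi_2.
$$

This contradiction proves (c). ∎

## S3 Proofs of Theorem 3, Theorem 2(d) and Proposition 1

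### S3.1 Proof of Theorem 3

Here $y=\tau e$. For any triple, put $x=\|P_Le\|^2$, so that $R=\tau^2(1-x)$. We first show that

$$
D_+^2\le f(x):=4-2x+\left(\frac{\theta(2-cx)}2-\frac{2-x}{\theta(2-cx)}\right)_+^2. \tag{S13}
$$

For real $t$, let $k_1=tu+g$ and $k_2=tv+h$. The vectors $Mk_1,Mk_2$ have Gram matrix $I+t^2C\succeq(1+ct^2)I$. They span a plane $\Pi'$ orthogonal to $e$ and $\mathcal X$. Since $L\cap\mathcal X^\perp$ is a plane, $\operatorname{tr}(P_LP_{\Pi'})\le2-x$. Hence

$$
\sum_{i}\|k_i-P_Lk_i\|^2\ge(1+ct^2)x.
$$

Taking $t=\theta(u^\top p+v^\top q)/2$, we obtain

$$
D\le k_1^\top p+k_2^\top q-\frac{t^2}\theta\le\sqrt{2\{2-x+(2-cx)t^2\}}-\frac{t^2}\theta. \tag{S14}
$$

The maximum of the last expression over $t$ is $\sqrt{f(x)}$, which proves (S13).

Since $0\le c\le1$, the function $(2-x)/(2-cx)$ is concave on $[0,1]$. So $f$ is convex. Also $f(0)=S_0^2+4$ and $f(1)=S_c^2+2$, whence

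$$
\Phi\le f(0)-\tau^2+x(\tau^2-\Lambda). \tag{S15}
$$

*(a)* The pairs (S4) attain this bound at $x=0$. If $\tau^2<\Lambda$, every maximizer therefore has $x=0$ and is such a pair. For these pairs, $Mp$ and $Mq$ are linearly independent and orthogonal to $e$. The claims follow from Theorem 1, using for the coefficients that the slack in (S1) vanishes.

*(b)* Choose $\varsigma\in\{-1,1\}$ with $\varsigma C_{12}\ge0$, so that $c=C_{11}-\varsigma C_{12}$. Let $t$ maximize the last expression in (S14) at $x=1$. Put $L=\mathcal X+\operatorname{span}(e,\,k_1+\varsigma k_2)$, and let $p,q$ be the normalized projections of $k_1,k_2$ on $L$.

The residuals of $k_1$ and $k_2$ are $M(k_1-\varsigma k_2)/2$ and $M(k_2-\varsigma k_1)/2$. Each has squared length $(1+ct^2)/2$, and

$$
u^\top P_Lk_1=v^\top P_Lk_2=t(1-c/2).
$$

So $u^\top p=v^\top q$, which gives $D\ge k_1^\top p+k_2^\top q-t^2/\theta=\sqrt{f(1)}$. Thus (S15) is also attained at $x=1$.

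If $\tau^2>\Lambda$, every maximizer therefore has $x=1$, $R=0$ and equality throughout (S14). Equality gives $u^\top p=v^\top q$ and $G_1=G_2$. Then (S8), with $\xi_0=\Delta=0$, gives $S=S_c$ and hence the limiting losses.

Finally, $e\in L$ and $a_i\perp e$, so $p,q\perp e$ by Lemma S2. Put $\tilde\epsilon=(I-P_X)\epsilon$. By Theorem 1, $\hat u^\top\tilde\epsilon$ and $\hat v^\top\tilde\epsilon$ are $o_P(n\sigma_y)$. But the vanishing RSS implies

$$
\hat\beta_u\hat u^\top\tilde\epsilon+\hat\beta_v\hat v^\top\tilde\epsilon=n\sigma_y^2(1+o_P(1)).
$$

So $(|\hat\beta_u|+|\hat\beta_v|)/\sigma_y$ diverges. ∎

### S3.2 Proof of Theorem 2(d)

Take $\beta_u=\beta_v=0$, covariates orthogonal to both centralities, and $u^\top v=1-c$. As $c$ decreases from $1$ to $0$, $S_c$ increases continuously from $(\theta/2-1/\theta)_+<S_0$ to $\theta-1/(2\theta)>S_0$. So some $c>0$ satisfies

$$
0<S_0^2-S_c^2<\tau^2-2.
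$$

Theorem 3(b) applies, and both centrality losses tend to $1-S_c/\theta>\kappa$.

For small $\kappa$ we can also arrange $S_0^2-S_c^2>4\kappa$. Then $\ell_A\ge1-\kappa S_c^2>\ell_A^{ts}$ in the limit.

By compactness, the set of maximizers of $\Phi$ is upper semicontinuous in $(b_u,b_v)$. The strict inequalities therefore persist for small nonzero coefficients. ∎

### S3.3 Proof of Proposition 1

Differentiating (S13) gives $f'(0)=-\Lambda'$ and

$$
f''(0)=\tfrac12\{\theta c-(1-c)/\theta\}^2+S_0\,c(1-c)/\theta>0.
$$

Since $f$ is convex, $\Lambda=f(0)-f(1)<\Lambda'$.

Let $z_0$ be the triple of a pair (S4). Near $z_0$, the pair determines $L$ continuously. Write

$$
p=\sqrt{1-\eta_1^2}\,p'+\eta_1e,\qquad q=\sqrt{1-\eta_2^2}\,q'+\eta_2e,
$$

with unit vectors $p',q'\perp e$. At $z_0$ we have $\alpha_i=\theta$ and $D=\theta+1/\theta$, and the Gram matrix of $Mp,Mq$ is $\kappa I+(1-\kappa)C$. As $z\to z_0$, therefore,

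$$
\Phi(z)\le D(p',q')^2-\tau^2-\left\{1+\theta^2-\frac{\tau^2}{\kappa+(1-\kappa)c}-o(1)\right\}(\eta_1^2+\eta_2^2).
$$

The limit of the braces is positive exactly when $\tau^2<\Lambda'$. The maximizers (S4) of $D$ are isolated, so $z_0$ is then a strict local maximizer of $\Phi$.

The identity is the only maximizer of $O\mapsto\Phi(Oz_0)$ on $\mathcal O$. So for $z$ near $z_0$ the maximizing $O$ is near the identity, and the orbit of $z_0$ is a strict local maximizer of $\Psi$. By (S2), for every small $\rho>0$ there is $\eta>0$ such that, with probability tending to one,

$$
\Phi_n\le\Phi(z_0)-\eta\quad\text{at all pairs at distance $\rho$ from the $\mathcal O_n$-orbit of } z_0. \tag{S16}
$$

The proof of Theorem 1, with the regression term omitted, shows that the algorithm starts within $o_P(1)$ of one of the two such orbits. Its initial objective, scaled as in (S1), is $\|\bar A\|_F^2-\Phi(z_0)+o_P(1)$.

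Each update minimizes a convex quadratic in one block, and the rescaling can be absorbed into $d$ and the coefficients. The iterates are thus joined by a continuous path on which the objective never exceeds its initial value. Because $\Phi(z_0)=(\theta+1/\theta)^2-\tau^2>0$, the fitted matrix never vanishes on this path. So $d$ stays positive and the normalized pair moves continuously.

By (S1) and (S16), the pair never reaches distance $\rho$ from the orbit. The least squares coefficients of the two centralities are then $\sigma_y\{O(\rho)+o_P(1)\}$, uniformly over the iterations. Since $\rho$ is arbitrary, the claim follows. ∎

## S4 Proof of Theorem 4

The hypothesis gives $\theta^2-\kappa/4\le\theta_2^2<\theta^2$. Hence $\theta_2^2>1/2$, and $D_*=\theta_2+1/(2\theta_2)$ satisfies $D_*^2>\theta^2+1$. The collapsed triple

$$
p=q=\sqrt{1-1/(2\theta_2^2)}\,u_2+(g+h)/(2\theta_2),\qquad L\ni y,
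$$

shows that $V\ge D_*^2$ for every response. So every maximizer has $D\ge D_*$ and $R\le(\theta+2)^2$.

Let $(p,q,L)$ be a limit of maximizers along a sequence with $|b_u|/(\tau+|b_v|)\to\infty$. By Theorem 1 and compactness, it suffices to show that $u^\top p=v^\top q=0$.

Since $y/b_u\to u$ and $R$ is bounded, $u\in L$. The relations $P_La_1=\alpha_1p$ and $P_La_2=\alpha_2q$ of Lemma S2 pass to the limit. As $a_2$ is orthogonal to $u$ and $\mathcal X$, so is $q$. Hence $L=\mathcal X\oplus\operatorname{span}(u,q)$.

Write $q_v,q_2,q_g,q_h$ for the coordinates of $q$ along $v,u_2,g,h$. Then

$$
\alpha_1p=\theta q_vu+(\theta_2q_2^2+q_g)q,\qquad \alpha_1=D-q_h\ge D_*-q_h.
$$

The maximum of $(\theta_2x_1^2+x_2)^2$ subject to $x_1^2+x_2^2=\zeta$ is

$$
\chi(\zeta)=\zeta+\{\theta_2\zeta-1/(4\theta_2)\}_+^2 .
$$

This function is convex and vanishes at zero. Suppose that $q_v\ne0$, and put $\zeta=q_v^2+q_2^2+q_g^2$. Then

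$$
\alpha_1^2\le\theta^2q_v^2+\chi(\zeta-q_v^2)\le\frac{q_v^2}\zeta\,\theta^2\zeta+\Big(1-\frac{q_v^2}\zeta\Big)\chi(\zeta).
$$

Now $\theta\sqrt\zeta+q_h\le\sqrt{\theta^2+1}<D_*$. Also $\sqrt{\chi(\zeta)}+q_h\le D_*$, because $\theta_2x_1^2+x_2+x_3\le D_*$ on the unit ball. Hence $\alpha_1<D_*-q_h$, a contradiction. So $q_v=0$, and $u^\top p=\theta q_v/\alpha_1=0$. ∎

## S5 Proofs of the technical lemmas

### S5.1 Proof of Lemma S1

Both sides are Lipschitz in $(p,q)$, with constants that are $O_P(1)$ since $\|W\|=O_P(1)$. It is thus enough to treat a fixed pair whose projections $p_0,q_0$ on $F$ are nonzero.

Let $H$ be the positive semidefinite square root of the Gram matrix of $(p-p_0,\,q-q_0)$. By the polar decomposition, the maximum over $\mathcal O$ equals $\operatorname{tr}H$.

*Upper bound.* For unit vectors,

$$
\|pq^\top-p'q'^\top\|_F^2\le\|p-p'\|^2+\|q-q'\|^2.
$$

Let $g_n,h_n$ be independent $N(0,I/n)$ vectors. The Sudakov–Fernique inequality gives

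$$
\mathbb E\max_{O\in\mathcal O_n}(Op)^\top W(Oq)\le\mathbb E\max_{O\in\mathcal O_n}(g_n^\top Op+h_n^\top Oq)=\operatorname{tr}H+o(1).
$$

The equality holds because $(g_n,h_n)$ is within $o(1)$, in mean, of an orthonormal pair in $F^\perp$. The maximum on the left is an $n^{-1/2}$-Lipschitz function of standard normal variables, so it concentrates around its mean.

*Lower bound: a model operator.* Take an orthonormal basis of $F$. Let $\mathcal F\supset F$ be the Hilbert space whose orthonormal basis consists of these vectors prefixed by all finite words in the letters $1,2$. Let $I_1,I_2$ be the isometries that prepend a letter. Their ranges are orthogonal to each other and to $F$. Put $\mathsf W=I_1+I_2^*$, and consider

$$
p'=p_0+H_{11}I_1q'+H_{12}I_2p',\qquad q'=q_0+H_{21}I_1q'+H_{22}I_2p'.
$$

The rows of $H$ have squared lengths $1-\|p_0\|^2<1$ and $1-\|q_0\|^2<1$. The system is therefore a contraction in the norm $\max(\|p'\|,\|q'\|)$, and it has a solution.

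The squared norms of the solution satisfy a linear system whose only solution is $(1,1)$. So $(p',q')$ has the same projections on $F$ and the same Gram matrix as $(p,q)$. Moreover,

$$
\langle p',\mathsf Wq'\rangle=\langle p',I_1q'\rangle+\langle I_2p',q'\rangle=\operatorname{tr}H.
$$

*Lower bound: embedding.* Fix $j$. We construct a random isometry $\iota$ from the span of the basis vectors of word length at most $j+1$ into $\mathbb R^n$. It is the identity on $F$, and for every basis vector $x$ of word length at most $j$ it satisfies

$$
W\iota x=\iota\mathsf Wx+o_P(1),\qquad W^\top\iota x=\iota\mathsf W^*x+o_P(1). \tag{S17}
$$

Process these basis vectors in order of increasing word length, revealing $W\iota x$ and $W^\top\iota x$ at the turn of $x$. At that turn, $\iota x$ is already defined. Let $Q$ project onto the orthogonal complement of the images of the vectors processed earlier.

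Given the past, $QWQ$ is distributed as the same compression of an independent copy of $W$. So $QW\iota x$ and $QW^\top\iota x$ are asymptotically orthonormal, and asymptotically orthogonal to the finitely many images defined so far. Define $\iota I_1x$ and $\iota I_2x$ from them by Gram–Schmidt.

For an earlier basis vector $x'$, induction gives

$$
\langle\iota x',W\iota x\rangle=\langle W^\top\iota x',\iota x\rangle=\langle x',\mathsf Wx\rangle+o_P(1).
$$

The vector $I_2^*x$ is zero or was processed earlier, whereas $I_1x$ was not. Hence $(I-Q)W\iota x=\iota I_2^*x+o_P(1)$. This proves the first half of (S17), and the second half is symmetric.

Now truncate $p',q'$ at word length $j$ and apply $\iota$. Up to an error that vanishes as $j\to\infty$, the resulting pair lies on the $\mathcal O_n$-orbit of $(p,q)$ and has bilinear form $\operatorname{tr}H+o_P(1)$. Letting $n\to\infty$ and then $j\to\infty$ completes the proof. ∎

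### S5.2 Proof of Lemma S2

Since $V\ge2$, we have $D\ge\sqrt2$ and $\alpha_i\ge D-1\ge\sqrt2-1$. Optimality of $p$ and $q$ within $L$ gives $P_La_1=\alpha_1p$ and $P_La_2=\alpha_2q$.

Replace $p$ by $-p$, and then apply the reflection $g\mapsto-g$ to the triple. This reverses the sign of $S$ and preserves $G_1$, $G_2$ and $R$. Hence $S\ge0$.

Let $\Pi=L\cap\mathcal X^\perp$. The vectors $My,Ma_1,Ma_2$ are linearly independent, as their coordinates along $e,g,h$ show. We claim that $P_\Pi y,Mp,Mq$ span the plane $\Pi$.

Suppose instead that they lie on a line. Then $L$ could be changed to contain $y$ as well as $p$ and $q$, so optimality gives $R=0$. The line is thus spanned by $My$. It follows that $(p,q,\mathcal X+\operatorname{span}(y,a_1))$ is also a maximizer. For this maximizer $a_1=\alpha_1p$, so $Ma_1$ is parallel to $My$, a contradiction.

Now take $w\perp L$ and $w'\in\Pi$, and rotate the triple by $\exp\{t(ww'^\top-w'w^\top)\}$. The derivative of $\Phi$ at $t=0$ vanishes for every $w'$. Therefore

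$$
(y^\top w)P_\Pi y+D(a_1^\top w)Mp+D(a_2^\top w)Mq=0\qquad\text{for all } w\perp L. \tag{S18}
$$

Three vectors that span a plane satisfy only one linear relation, up to scale. So there is a single unit vector $w\perp L$ with

$$
y-P_Ly=x_0w,\qquad a_1-\alpha_1p=x_1w,\qquad a_2-\alpha_2q=x_2w.
$$

By the independence noted above, the $x_i$ are not all zero. Substituting into (S18) gives

$$
x_0My+\sum_{i=1}^2\frac{Dx_i}{\alpha_i}Ma_i=Tw,\qquad T:=x_0^2+\sum_{i=1}^2\frac{Dx_i^2}{\alpha_i}>0.
$$

Put $\xi_0=x_0^2/T$ and $\xi_i=Dx_i^2/(\alpha_iT)$. Then $R=\xi_0T$.

The inner product of the last display with $g$ gives $g^\top w=Dx_1/(\alpha_1T)$. Hence $\alpha_1G_1=1-x_1g^\top w=1-\xi_1$, and likewise for the second index. Finally,

$$
s_i=\alpha_i^2+x_i^2-1=\alpha_iS+(\nu_i-1)\xi_i.
$$

If $\xi_0=1$, then $x_1=x_2=0$, and (S18) gives $P_\Pi y=0$. ∎

### S5.3 Proof of Lemma S3

We construct a triple whose regression residual can be taken to be pure noise. For a probability vector $\eta=(\eta_0,\eta_1,\eta_2)$, set

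$$
\alpha_i'=\tfrac12\Big(S'+\sqrt{S'^2+4(1-\eta_i)}\Big),\qquad i=1,2,
$$

where $S'>0$ is chosen so that $\alpha_1'\alpha_2'=\theta^2$. This product increases strictly and without bound in $S'$, and it is at most $1<\theta^2$ at $S'=0$. So $S'$ is unique and continuous in $\eta$. Note that $\alpha_i'(\alpha_i'-S')=1-\eta_i$.

Put $t_i=\sqrt{\alpha_i'S'}$, and let $w$ be the unit vector in the direction of

$$
\tau e-(b_u/t_1)g-(b_v/t_2)h.
$$

The squared coordinates of $w$ along $e,g,h$ form a probability vector that depends continuously on $\eta$. By Brouwer's theorem, we can choose $\eta$ equal to this vector. Define

$$
p=\frac{t_1u+g-(g^\top w)w}{\alpha_1'},\qquad q=\frac{t_2v+h-(h^\top w)w}{\alpha_2'}.
$$

These are unit vectors orthogonal to $w$. They satisfy $p^\top Bq=S'$ and $G_i=(1-\eta_i)/\alpha_i'=\alpha_i'-S'$.

The vector $y-(b_u\alpha_1'/t_1)p-(b_v\alpha_2'/t_2)q$ is a multiple of $w$, so it equals $(y^\top w)w$. Hence $R\le\tau^2\eta_0$ for any $L$ that completes the triple. Also,

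$$
D^2=(\alpha_1'+G_2)(\alpha_2'+G_1)=\theta^2+1+\eta_0+\kappa(1-\eta_1)(1-\eta_2)\ge\theta^2+1+(1+\kappa)\eta_0.
$$

Therefore

$$
V\ge\theta^2+1+\min(0,\,1+\kappa-\tau^2)=S_0^2+2+\min(1-\kappa,\,2-\tau^2).\qquad∎
$$
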